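\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sqn}[1]{\lVert#1\rVert^2}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Reg}{Reg}

\title{Separate Oracle Complexities of Non-Smooth Decentralized Convex and
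Convex-Concave Problems:\\ Randomized versus Deterministic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-smooth decentralized problems in which every block of variables has its own partial subgradient oracle and its own budget of calls. The local functions are Lipschitz and the blocks range over Euclidean balls. We treat (i) convex minimization with any number of blocks and (ii) convex-concave saddle point problems with one primal and one dual block. For both we give an algorithm for stochastic oracles and time-varying networks whose expected gap is bounded by a sum of one-block rates. With exact oracles and in high dimension, its oracle terms are optimal among all randomized algorithms.

For saddle point problems the algorithm draws no random bits. For minimization it does, and in general this cannot be avoided. We determine, up to absolute constants, the best dimension-free error of deterministic minimization with exact oracles and free communication, for any numbers of nodes and blocks. For example, take two blocks without strong convexity, let $a\le b$ be their products of Lipschitz constant and radius, and let $\varepsilon/a$ be small. The first block needs $\Theta(a^2/\varepsilon^2)$ calls in a saddle point problem, or with randomization. In deterministic minimization on $n$ nodes it needs $\Theta((a^2+b^2/n)/\varepsilon^2)$ calls, however large the budget of the second block. With $o(a^2/\varepsilon^2)$ communication rounds it needs $\Omega(b^2/\varepsilon^2)$ calls for every $n$.
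\end{abstract}

\section{Introduction}

In decentralized optimization, $n$ nodes optimize the average of their private functions by exchanging messages with their neighbors. Consider $M$-Lipschitz convex functions on a ball of radius $R$. Accuracy $\varepsilon$ then takes $\cO(M^2R^2/\varepsilon^2)$ subgradient calls, while the number of communication rounds grows only as $MR/\varepsilon$. This was shown for fixed networks in \cite{LLZ,Scaman} and for time-varying networks in \cite{KBGF}. Divilkovskiy and Gasnikov \cite{DG} extended the latter result to stochastic oracles and saddle point problems, with the same rates for the two problem classes.

These results charge one call for a whole subgradient. Its parts, however, may have very different prices. In adversarial training, for instance, the two players are different models and can be updated at different frequencies \cite{GAN}. The paper \cite{DG} closes by asking whether unequal primal and dual costs can be exploited. The best possible answer is \emph{complexity separation}: each oracle is called only as often as if its block were the whole problem.

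Separation is known in many structured settings. Gradient sliding \cite{Lan} separates the convex summands of an objective. For smooth functions, blocks have been separated in saddle point problems \cite{Alkousa}, in minimization \cite{KGM} and in multiblock convex-concave problems \cite{NDPDG}. Other recent work treats H\"older-smooth terms with bilinear coupling \cite{NG} and problems with a low-dimensional block \cite{FG}. On one machine, non-smooth minimization by randomly chosen blocks was analyzed in \cite{DL}.

In this paper the coupling between the blocks is non-smooth and all dimensions are unrestricted. We first answer the question of \cite{DG}: oracle calls and communication both separate, even over time-varying networks (Theorem~\ref{th:upper}). For saddle point problems the method is deterministic when the oracles are.

Our main finding is that minimization behaves differently. For deterministic algorithms separation fails, and we find the optimal error (Theorems~\ref{th:detlower} and~\ref{th:detupper}). On one machine with two blocks, the best one can do is to ignore a block or to call both oracles equally often. In this model, therefore, \emph{min-max is strictly easier than min-min}. A large network can replace randomization, but only if it communicates often enough (Theorem~\ref{th:rounds}). Table~\ref{tbl} summarizes the case of two blocks.

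\begin{table}[h]
\centering
\caption{Optimal number of calls of block 1 with exact oracles, free communication and no strong convexity. Here $a=M_1R_1\le b=M_2R_2$, and $\varepsilon/a$ is below an absolute constant. Each entry is attained with $\cO(b^2/\varepsilon^2)$ calls of block 2. No dimension-independent budget for block 2 lowers it.}
\label{tbl}
\medskip
\begin{tabular}{lcc}
\toprule
\textbf{Problem} & \textbf{Deterministic} & \textbf{Randomized}\\
\midrule
Convex & $\Theta\big((a^2+b^2/n)/\varepsilon^2\big)$ & $\Theta(a^2/\varepsilon^2)$\\
Saddle point & $\Theta(a^2/\varepsilon^2)$ & $\Theta(a^2/\varepsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

Randomization is known to help for finite sums \cite{WS}, where the gain is at most the number of oracles. Here the gain is unbounded with two oracles. The closest phenomenon we know of concerns non-convex problems. Finding Goldstein stationary points at a dimension-free rate requires randomization, and a logarithmic dependence on smoothness restores determinism \cite{JKLSZ}. Theorem~\ref{th:smooth} is an analogue of the second statement for our convex problem.

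\section{Problem statement}

The variable $x=(x_1,\dots,x_m)$ ranges over $Q=Q_1\times\dots\times Q_m$, where $Q_j\subseteq\R^{d_j}$ is the Euclidean ball of radius $R_j>0$ centered at zero. Each block has a regularization parameter $r_j\ge0$. We allow $R_j=\infty$ if $r_j>0$.

\textit{Convex problem:}
\begin{equation}\label{cvx}
\min_{x\in Q}\Big[p(x)=\frac1n\sum_{i=1}^nf_i(x)+\sum_{j=1}^m\frac{r_j}2\sqn{x_j}\Big].
\end{equation}

\textit{Saddle point problem}, with $m=2$ and $x=(\xi,\zeta)$:
\begin{equation}\label{spp}
\min_{\xi\in Q_1}\max_{\zeta\in Q_2}\Big[p(\xi,\zeta)=\frac1n\sum_{i=1}^nf_i(\xi,\zeta)+\frac{r_1}2\sqn\xi-\frac{r_2}2\sqn\zeta\Big].
\end{equation}

\begin{assumption}\label{as:cvx}
In \eqref{cvx}, each $f_i$ is jointly convex. In \eqref{spp}, each $f_i$ is convex in $\xi$ and concave in $\zeta$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each node has a measurable map $\mT_i=(\mT_{i1},\dots,\mT_{im})$ on $Q$ with $\norm{\mT_{ij}(x)}\le M_j$, where $M_j>0$. In \eqref{cvx}, $\mT_i(x)\in\partial f_i(x)$. In \eqref{spp}, $\mT_i(x)\in\partial_\xi f_i(x)\times\partial_\zeta(-f_i)(x)$.
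\end{assumption}

In particular, $f_i$ is $M_j$-Lipschitz in block $j$. In the convex problem the partial subgradients must be parts of one joint subgradient. This is automatic when $f_i$ is differentiable.

\begin{definition}[Gap and error]
For \eqref{cvx} let $G(x)=p(x)-\min_Qp$. For \eqref{spp} let $G(\xi,\zeta)=\max_{Q_2}p(\xi,\cdot)-\min_{Q_1}p(\cdot,\zeta)$. If node $i$ outputs $x_o^i\in Q$, the \emph{error} is $\frac1n\sum_iG(x_o^i)$.
\end{definition}

\begin{remark}
Since $G$ is convex, the error also bounds the gap at the average of the outputs. If $Q$ contains a solution $(\xi^*,\zeta^*)$ of the unconstrained saddle point problem, then $G(\xi,\zeta)$ dominates the measure $p(\xi,\zeta^*)-p(\xi^*,\zeta)$ used in \cite{DG}.
\end{remark}

To cover blocks with and without strong convexity in one formula, we put
\[
\omega_j(\gamma)=\min\{\gamma R_j,\ \gamma^2/r_j\},\qquad\gamma>0,
\]
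where $\gamma^2/0=\infty$. The classical error of $N$ subgradient steps on block $j$ alone is of order $\omega_j(M_j/\sqrt N)$. The constants in $\cO$, $\Omega$ and $\Theta$ are absolute. In particular, they do not depend on $n$, $m$ or the dimensions.

\section{Stochastic decentralized setting}

We use the network model of \cite{KBGF,DG}. At time $\tau$ the network has an edge set $\mathcal E(\tau)$ and a gossip matrix $\mW(\tau)\in\R^{n\times n}$.

\begin{assumption}\label{as:net}
There is $\chi\ge1$ such that, for all $\tau$:
\begin{enumerate}
\item $\mW(\tau)_{ii'}=0$ if $i\ne i'$ and $(i',i)\notin\mathcal E(\tau)$;
\item $\mW(\tau)\mathbf 1=\mW(\tau)^\top\mathbf 1=0$;
\item $\sqn{v-\mW(\tau)v}\le(1-1/\chi)\sqn v$ for all $v\perp\mathbf 1$.
\end{enumerate}
\end{assumption}

A \emph{gossip step of block $j$} applies the current matrix $\mathbf I-\mW(\tau)$ to $n$ vectors from $\R^{d_j}$, one at each node. In a \emph{call of block $j$}, every node submits one point of $Q$ to its own oracle, and all nodes do so simultaneously. We write $K_j\ge1$ and $N_j\ge1$ for the budgets of gossip steps and calls.

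\begin{definition}[Block oracles]
At node $i$ and point $x$, the \emph{stochastic oracle} of block $j$ returns a vector $g$ such that, conditionally on the past, $\E g=\mT_{ij}(x)$ and $\E\sqn{g-\mT_{ij}(x)}\le\sigma_j^2$. The \emph{exact oracle} returns $\mT_{ij}(x)$ and the value $f_i(x)$.
\end{definition}

Algorithms know the dimensions and all the parameters above. Our lower bounds put no linear-span restriction on them. We say that communication is \emph{free} if the nodes may share everything they know after every call. The next block and the next points may then depend on the whole history. A lower bound under free communication holds on every network.

\section{Block-wise reformulation and the Algorithm}

We introduce a virtual time $s\in[0,1)$. Node $i$ builds a piecewise constant trajectory $x^i(s)\in Q$ and outputs $x_o^i=\int_0^1x^i(s)\,ds$. Each block has its own partition of $[0,1)$ into at most $N_j$ intervals, and it is constant on each of them. When an interval $I$ of block $j$ ends, block $j$ is called once. Node $i$ submits the point
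\begin{align}
&x^i(s)\ \text{with $s$ drawn uniformly from $I$}&&\text{for problem \eqref{cvx}},\label{sample}\\
&\frac1{|I|}\int_Ix^i(s)\,ds&&\text{for problem \eqref{spp}}.\label{average}
\end{align}
The blocks interact only through these points. Lemma~\ref{lem:rule} shows that either rule bounds the gap of $f_i$ by a sum of regrets, one for each block, as in repeated play of a game \cite{FS}. Rule \eqref{average} works because $f_i$ is convex in one block and concave in the other. For a jointly convex function, Jensen's inequality points the wrong way.

Each block now needs small regret against arbitrary vectors, together with agreement between the time averages of the nodes. Algorithm~\ref{alg} provides both. Its vectors lie in $(\R^{d_j})^n$, with the inner product $\ip v{v'}=\frac1n\sum_i\ip{v_i}{v_i'}$. We identify $u\in\R^{d_j}$ with $(u,\dots,u)$, and $\mP$ denotes the orthogonal projection onto $\{v:\sum_iv_i=0\}$. Each minimization in the algorithm is a projection onto a ball at every node.

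\begin{algorithm}[h]
\caption{Procedure of block $j$. The procedures of all blocks run side by side.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{parameters:} $\gamma_j=\frac{M_j+\sigma_j}{\sqrt{N_j}}+\frac{\chi M_j}{K_j}$,\quad $\rho=\max\{r_j,\gamma_j/R_j\}$,\quad $\kappa=\lceil4\chi\rceil$,
\Statex\quad $H=\min\{1+\lfloor K_j/\kappa\rfloor,N_j\}$,\quad $T=\lfloor N_j/H\rfloor$,\quad $\alpha_k=\frac{2k-1}{H^2}$,\quad $A_k=\frac{k^2+1}{H^2}$,\quad $w_t=\frac{2t-1}{T^2}$
\State $c^0=q^0=e^0=0$
\For{$k=1,\dots,H$}
\State $q^k=\sum_{l<k}\alpha_l\tilde v^l+\alpha_kc^{k-1}$
\State $e^k={}$result of $\kappa$ gossip steps on $e^{k-1}+q^k-q^{k-1}$\Comment{$e^1=0$ needs no gossip}
\State $y^k=\frac{\rho H^2}{25}(q^k-e^k)$,\quad $\bar g^{k,0}=0$
\State $\psi_k(v)=\ip{y^k}v+\frac\rho2\sqn v+\frac{\rho A_{k-1}}{2\alpha_k}\sqn{v-c^{k-1}}$ on $Q_j^n$, and $+\infty$ elsewhere
\For{$t=1,\dots,T$}
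\State $v^{k,t}=\argmin_v\{\ip{\bar g^{k,t-1}}v+\psi_k(v)\}$
\State hold block $j$ at $v^{k,t}$ on the next interval, of length $\alpha_kw_t$
\State get $g^{k,t}$ by rule \eqref{sample} or \eqref{average}\Comment{call of block $j$}
\State $\bar g^{k,t}=(T/t)^2\sum_{l\le t}w_lg^{k,l}$
\EndFor
\State $c^k=\argmin_v\{\ip{\bar g^{k,T}}v+\psi_k(v)\}$,\quad $\tilde v^k=\sum_tw_tv^{k,t}$
\EndFor
\State \textbf{output:} $\bar v=\sum_k\alpha_k\tilde v^k$
\end{algorithmic}
\end{algorithm}

The inner loop is dual averaging \cite{Nesterov}, placed inside a proximal step as in communication sliding \cite{LLZ,KBGF}. The vector $q^k$ predicts the integral of the trajectory up to the end of epoch $k$. The vector $e^k$ follows its network average by dynamic average consensus \cite{ZM}. Their difference serves as the multiplier of the consensus constraint. No function values are used.

\section{Optimal convergence rate}

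Assumptions~\ref{as:cvx} and~\ref{as:lip} hold from now on. The separated rate is
\[
\cS=\sum_{j=1}^m\omega_j\big(M_j/\sqrt{N_j}\big).
\]
The following lower bound adapts the construction of Nemirovski \cite{Nem94}; see also \cite{BJLLS}.

\begin{proposition}[Lower bound for problems \eqref{cvx} and \eqref{spp}]\label{prop:lower}
Let all $R_j$ be finite, and let all dimensions be large enough in terms of the other parameters. For either problem and every randomized algorithm with exact oracles, free communication and budgets $N_1,\dots,N_m$, there is an instance with expected error at least $\cS/128$.
\end{proposition}

\begin{theorem}[Upper bound for problems \eqref{cvx} and \eqref{spp}]\label{th:upper}
Let Assumption~\ref{as:net} hold and let the oracles be stochastic. Algorithm~\ref{alg} makes at most $N_j$ calls and $K_j$ gossip steps of block $j$. Its expected error is
\[
\cO\bigg(\sum_{j=1}^m\omega_j\Big(\frac{M_j+\sigma_j}{\sqrt{N_j}}+\frac{\chi M_j}{K_j}\Big)\bigg).
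\]
For problem \eqref{spp} it uses no randomness of its own.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Solving for the budgets gives the following.

\begin{corollary}[Asymmetric oracle costs]\label{cor}
Let $m=2$. In the setting of Theorem~\ref{th:upper}, expected error $\varepsilon$ is reached with
\[
N_j=\cO\Big(1+\min\Big\{\frac{(M_j+\sigma_j)^2R_j^2}{\varepsilon^2},\frac{(M_j+\sigma_j)^2}{r_j\varepsilon}\Big\}\Big),\qquad
K_j=\cO\Big(1+\chi\min\Big\{\frac{M_jR_j}\varepsilon,\frac{M_j}{\sqrt{r_j\varepsilon}}\Big\}\Big)
\]
for $j=1,2$ simultaneously.
\end{corollary}

For comparison, Corollary~1 of \cite{DG} calls both oracles $\cO\big((M+\sigma)^2(1/r_1+1/r_2)/\varepsilon\big)$ times. Here each budget depends only on the parameters of its own block, so one choice of budgets serves all prices of the two oracles.

By Proposition~\ref{prop:lower}, the oracle terms are optimal when $\sigma_j=\cO(M_j)$. We make no optimality claim for larger noise. The bounds on $K_j$ coincide with the one-block lower bounds of \cite[Theorems 1 and 2]{KBGF}, which are proved for linear-span algorithms.

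\section{Deterministic algorithms for convex problems}

This section concerns problem \eqref{cvx} with exact oracles and finite radii. For an integer $N\ge1$ define
\[
U(N)=\sum_{j:\,N_j\le N}\omega_j(M_j),\qquad
V(N)=\sum_{j=1}^m\omega_j\Big(\frac{M_j}{\sqrt{nN}}\Big),\qquad
\cD=\max_{N\ge1}\min\{U(N),V(N)\}.
\]
Here $U(N)$ is the price of ignoring the blocks whose budgets are at most $N$. The quantity $V(N)$ is the error of $nN$ full subgradient steps.

\begin{theorem}[Deterministic lower bound]\label{th:detlower}
Let $P=n(1+\sum_jN_j)$, and let $d_j=2P+1$ for all $j$. For every deterministic algorithm with free communication and budgets $N_1,\dots,N_m$, there is an instance of \eqref{cvx} with error at least $\cD/128$. In this instance all nodes hold the same differentiable function. Its gradient is Lipschitz with constant $2^{\cO(P)}\sum_jM_j^2/\cD$.
\end{theorem}

\begin{theorem}[Deterministic upper bound]\label{th:detupper}
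There is a deterministic algorithm with free communication and budgets $N_1,\dots,N_m$ whose error on \eqref{cvx} is $\cO(\cS+\cD)$ in all dimensions.
\end{theorem}

The proofs are in Appendices~\ref{app:detlower} and~\ref{app:detupper}. Together with Proposition~\ref{prop:lower} and Theorem~\ref{th:upper}, they show that the optimal dimension-free error under free communication is
\[
\Theta(\cS)\ \text{ for randomized algorithms},\qquad\Theta(\cS+\cD)\ \text{ for deterministic algorithms}.
\]

The hard function is a smoothed maximum of affine pieces. A rarely called oracle sees few of the pieces, and all the others share a hidden descent direction in its block. The few pieces that were seen can be lowered by a separate move, which uses every block. The function is differentiable, so the obstacle is not an unfavorable choice of subgradient at a kink. We give three examples.

\begin{enumerate}
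\item Let $m=2$, $r_1=r_2=0$ and $a=M_1R_1\le b=M_2R_2$. The deterministic error is of order
\[
\frac a{\sqrt{N_1}}+\frac b{\sqrt{N_2}}+\min\Big\{a,\frac b{\sqrt{nN_1}}\Big\},
\]
which gives Table~\ref{tbl}. The usual reduction of minimization to a saddle point problem places both blocks on the primal side, so it does not contradict the table.

\item Let $M_1=M_2=M$, $r_1\ge r_2>0$, $R_j\ge M/r_j$, and let $\varepsilon r_1/M^2$ be small. Block 1 needs $\Theta(M^2/(r_1\varepsilon))$ calls in \eqref{spp}. In deterministic minimization it needs $\Theta\big(M^2/(r_1\varepsilon)+M^2/(nr_2\varepsilon)\big)$ calls.

\item Let $n=1$ and all $r_j=0$. Take one block with $M_jR_j=1$ and $k=\lceil\varepsilon^{-2}\rceil$ blocks with $M_jR_j=512\varepsilon/k$. Randomized budgets with sum $\cO(\varepsilon^{-2})$ suffice. By Theorem~\ref{th:detlower}, a deterministic algorithm must give $\Omega(\varepsilon^{-2})$ calls to half of the small blocks, so its budgets sum to $\Omega(\varepsilon^{-4})$. Thus randomization can give a quadratic gain even when all oracles have the same price.
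\end{enumerate}

To gain the factor $n$ in Theorem~\ref{th:detupper}, the nodes agree on where each of them spends its calls. We next measure the cost of this agreement. A \emph{round} is an exchange in which every node sends arbitrary data to every other node. The sequence of blocks called before the next round is fixed at the preceding round, or at the start. Each node chooses its points adaptively from what it knows.

\begin{theorem}[Limited communication]\label{th:rounds}
Let $m=2$, $r_1=r_2=0$ and $a=M_1R_1\le b=M_2R_2$. Consider deterministic algorithms for \eqref{cvx} with budgets $N_1,N_2$ and $K\ge1$ rounds, and put
\[
\mathcal R=\frac a{\sqrt{N_1}}+\frac b{\sqrt{N_2}}+\min\Big\{a,\frac b{\sqrt{nN_1}}\Big\}+\min\Big\{\frac a{\sqrt K},\frac b{\sqrt{N_1}}\Big\}.
\]
In the worst case over dimensions and instances, every such algorithm has error $\Omega(\mathcal R)$, and some such algorithm has error $\cO(\mathcal R+b/K)$. The two bounds match when $K\ge\sqrt{N_2}$.
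\end{theorem}

The proof is in Appendix~\ref{app:rounds}. It uses Ramsey's theorem in the manner of \cite{NS}, so the dimension it requires is very large. The last term of $\mathcal R$ does not depend on $n$. Hence a deterministic algorithm with $N_1=o(b^2/\varepsilon^2)$ needs $\Omega(a^2/\varepsilon^2)$ rounds on any network, whereas $\cO(b/\varepsilon)$ rounds suffice with randomization.

Finally, the very large smoothness constant in Theorem~\ref{th:detlower} cannot be replaced by a polynomial one.

\begin{theorem}[Mild smoothness]\label{th:smooth}
Let $n=1$, $m=2$, $r_1=r_2=0$ and $\varepsilon\le a=M_1R_1\le b=M_2R_2$. Suppose that $f_1(\xi,\cdot)$ has an $L$-Lipschitz gradient, equal to $\mT_{12}(\xi,\cdot)$, for every $\xi$. Then a deterministic algorithm solves \eqref{cvx} with error at most $\varepsilon$ using
\[
N_1=\cO\Big(\frac{a^2}{\varepsilon^2}\Big),\qquad N_2=\cO\Big(\frac{b^2}{\varepsilon^2}\log^3\Big(2+\frac{LR_2^2}\varepsilon\Big)\Big).
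\]
\end{theorem}

The proof, in Appendix~\ref{app:smooth}, uses the recursive regularization of \cite{AZ}.

\section{Conclusion}

For non-smooth convex-concave problems over time-varying networks, the primal and dual blocks can each be charged their own oracle and communication complexity. The same holds for the blocks of a convex problem if randomization is allowed. Without it, the optimal dimension-free error under free communication has the additional term $\cD$. For two blocks, limited communication adds one more term.

Two questions remain open. One is the right power of the logarithm in Theorem~\ref{th:smooth}. The other is whether the upper bound of Theorem~\ref{th:rounds} can be reached by gossip alone, without function values.

\appendix

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:da}
Let $\psi$ be a proper closed $\mu$-strongly convex function on a Euclidean space, with conjugate $\psi^*$. Put $v(\bar g)=\argmin_v\{\ip{\bar g}v+\psi(v)\}$.

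(a) Let $W\ge0$, $w>0$, $W'=W+w$, $\bar g'=(W\bar g+wg)/W'$ and $v=v(\bar g)$. Then
\[
w\big[\ip gv+\psi(v)\big]+W'\psi^*(-\bar g')-W\psi^*(-\bar g)\le\frac{w^2}{2\mu W'}\sqn{g-\bar g}.
\]

(b) Let $w_t=(2t-1)/T^2$, $\bar g^0=0$, $\bar g^t=(T/t)^2\sum_{l\le t}w_lg^l$ and $v^t=v(\bar g^{t-1})$. Then, for all $u\in\operatorname{dom}\psi$,
\[
\sum_{t=1}^Tw_t\big[\ip{g^t}{v^t-u}+\psi(v^t)-\psi(u)\big]+\frac\mu2\sqn{u-v^{T+1}}\le\frac2{\mu T^2}\sum_{t=1}^T\sqn{g^t-\bar g^{t-1}}.
\]
If $\E\sqn{g^t}\le\Lambda^2$ for all $t$, the right side has expectation at most $8\Lambda^2/(\mu T)$.
\end{lemma}

\begin{proof}
The function $\psi^*$ is $1/\mu$-smooth and $\nabla\psi^*(-\bar g)=v$. Since $\bar g'-\bar g=\frac w{W'}(g-\bar g)$,
\[
W'\psi^*(-\bar g')\le(W+w)\psi^*(-\bar g)-w\ip{g-\bar g}v+\frac{w^2}{2\mu W'}\sqn{g-\bar g}.
\]
Substituting $w\psi^*(-\bar g)=-w\ip{\bar g}v-w\psi(v)$ gives (a).

For (b), sum (a) with $W'=t^2/T^2$, for which $w_t^2/W'\le4/T^2$. Then use the consequence of strong convexity
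\[
\psi^*(-\bar g^T)\ge-\ip{\bar g^T}u-\psi(u)+\tfrac\mu2\sqn{u-v^{T+1}}.
\]
The last claim follows from $\E\sqn{\bar g^t}\le\Lambda^2$.
\end{proof}

For one run of Algorithm~\ref{alg} and $u\in Q_j$, define
\[
\Reg_j(u)=\sum_{k,t}\alpha_kw_t\Big[\ip{g^{k,t}}{v^{k,t}-u}+\frac\rho2\sqn{v^{k,t}}-\frac\rho2\sqn u\Big].
\]
The parameters satisfy
\begin{equation}\label{par}
\frac{N_j}2\le HT\le N_j,\qquad(H-1)\kappa\le K_j,\qquad\frac{M_j}H\le5\gamma_j,\qquad\alpha_kw_t\le\frac8{N_j},\qquad\frac{\gamma_j^2}\rho=\omega_j(\gamma_j).
\end{equation}

\begin{lemma}\label{lem:net}
Under Assumption~\ref{as:net}, for arbitrary vectors $g^{k,t}$ and all $u\in Q_j$,
\[
\Reg_j(u)+2M_j\norm{\mP\bar v}+\frac\rho2\sqn{u-c^H}\le Z_j+\frac{50M_j^2}{\rho H^2}+\frac{\rho\sqn u}{2H^2}.
\]
Here $Z_j$ does not depend on $u$. If $\E\sqn{g^{k,t}}\le\Lambda^2$ for all $k,t$, then $\E Z_j\le32\Lambda^2/(\rho HT)$.
\end{lemma}

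\begin{proof}
Gossip preserves the network average, so $e^k$ and $q^k$ have the same average. Hence $y^k=\mP y^k$ and $\ip{y^k}u=0$.

Since $A_k=A_{k-1}+\alpha_k$, the function $\psi_k$ is $\rho A_k/\alpha_k$-strongly convex. Apply Lemma~\ref{lem:da}(b) to epoch $k$, multiply by $\alpha_k$ and sum over $k$. The terms $\frac{\rho A_k}2\sqn{u-c^k}$ telescope, with $A_0=H^{-2}$ and $A_H\ge1$. By Jensen's inequality,
\begin{equation}\label{epochs}
\Reg_j(u)+\sum_k\Big[\alpha_k\ip{y^k}{\tilde v^k}+\frac{\rho A_{k-1}}2\sqn{\tilde v^k-c^{k-1}}\Big]+\frac\rho2\sqn{u-c^H}\le Z_j+\frac{\rho\sqn u}{2H^2},
\end{equation}
where $Z_j$ is the sum of the right sides. The bound on $\E Z_j$ follows from $\alpha_k^2/A_k\le4/H^2$.

It remains to bound the sum in \eqref{epochs} from below. Put
\[
S^k=\mP\sum_{l\le k}\alpha_l\tilde v^l,\qquad d^k=S^k-\mP q^k=\alpha_k\mP(\tilde v^k-c^{k-1}),\qquad S^0=d^0=0,
\]
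and let $X^2=\sum_k\sqn{S^k-S^{k-1}}$ and $Y^2=\sum_k\sqn{d^k}$. Gossip commutes with $\mP$, and $\kappa$ steps contract the range of $\mP$ by the factor $(1-1/\chi)^{\kappa/2}\le1/5$. Therefore
\[
\norm{\mP e^k}\le\tfrac15\big(\norm{\mP e^{k-1}}+\norm{S^k-S^{k-1}-d^k+d^{k-1}}\big).
\]
Taking $\ell_2$-norms in $k$ gives $(\sum_k\sqn{\mP e^k})^{1/2}\le(X+2Y)/4$.

With $\eta=\rho H^2/25$ we have $y^k=\eta(S^k-d^k-\mP e^k)$. Also $\sum_k\ip{S^k}{S^k-S^{k-1}}=\frac12\sqn{S^H}+\frac12X^2$. Consequently,
\[
\frac1\eta\sum_k\alpha_k\ip{y^k}{\tilde v^k}\ge\frac12\sqn{S^H}+\frac14X^2-\frac32XY\ge\frac12\sqn{S^H}-\frac94Y^2.
\]
Since $\alpha_k^2/A_{k-1}\le5/H^2$, we have $\frac94\eta\alpha_k^2\le\frac\rho2A_{k-1}$. So the sum in \eqref{epochs} is at least $\frac\eta2\sqn{S^H}\ge2M_j\norm{S^H}-2M_j^2/\eta$. Finally, $S^H=\mP\bar v$.
\end{proof}

Define $\mD_i(x,u)=f_i(x)-f_i(u)$ for \eqref{cvx}, and $\mD_i(x,u)=f_i(x_1,u_2)-f_i(u_1,x_2)$ for \eqref{spp}. This function is $M_j$-Lipschitz in $x_j$ and in $u_j$.

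Let $I$ be an interval of block $j$. Write $x^i_{j,I}$ for the value of that block at node $i$ on $I$, and $g^i_{j,I}$ for the oracle answer. Let $\hat g^i_{j,I}$ be the expectation of the answer given the history before the query point is chosen.

\begin{lemma}\label{lem:rule}
For every node $i$ and all $u\in Q$,
\[
\mD_i(x_o^i,u)\le\sum_j\sum_I|I|\,\ip{\hat g^i_{j,I}}{x^i_{j,I}-u_j}.
\]
\end{lemma}

\begin{proof}
Under rule \eqref{sample}, $\hat g^i_{j,I}$ is the mean of $\mT_{ij}(x^i(s))$ over $I$. The right side then equals $\int_0^1\ip{\mT_i(x^i(s))}{x^i(s)-u}\,ds$. By convexity this is at least $f_i(x_o^i)-f_i(u)$.

Under rule \eqref{average}, let $(\xi_I,\zeta_I)$ be the mean of $x^i(s)$ over $I$, and let $x_o^i=(\xi_o,\zeta_o)$. The primal block is constant on a primal interval. The subgradient inequality and two uses of concavity give
\[
\sum_I|I|\ip{\hat g^i_{1,I}}{\xi_I-u_1}\ge\sum_I|I|\big[f_i(\xi_I,\zeta_I)-f_i(u_1,\zeta_I)\big]\ge\int_0^1f_i(x^i(s))\,ds-f_i(u_1,\zeta_o).
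\]
Symmetrically, the dual sum is at least $f_i(\xi_o,u_2)-\int_0^1f_i(x^i(s))\,ds$. The integrals cancel when the two bounds are added.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

The budgets are respected by \eqref{par}. Let $\rho_j$, $\bar v_j$ and $c_j$ denote $\rho$, $\bar v$ and $c^H$ for block $j$, and put $h(x)=\sum_j\frac{\rho_j}2\sqn{x_j}$. The problem with $\rho_j$ in place of $r_j$ has a solution $u^*$, and its gap is
\[
G_\rho(x)=\max_{u\in Q}\Big[\frac1n\sum_i\mD_i(x,u)+h(x)-h(u)\Big].
\]
If $\rho_j>r_j$, then $\rho_jR_j^2=\omega_j(\gamma_j)$. Hence $G\le G_\rho+\frac12\sum_j\omega_j(\gamma_j)$, and it suffices to bound $G_\rho$.

Let $\hat x=\frac1n\sum_ix_o^i$, and define
\[
\Gamma(u)=\frac1n\sum_i\big[\mD_i(\hat x,u)+h(x_o^i)\big]-h(u)+\sum_jM_j\norm{\mP\bar v_j}.
\]
Lipschitz continuity gives $\frac1n\sum_iG_\rho(x_o^i)\le\max_Q\Gamma$. Convexity of $h$ gives $\Gamma(u^*)\ge0$.

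Let $u'$ maximize $\Gamma$. Each of $u'$ and $u^*$ maximizes over $Q$ a function $\varphi-h$, where $\varphi$ is $M_j$-Lipschitz in block $j$. For $u^*$ this holds with $\varphi=\frac1n\sum_i\mD_i(u^*,\cdot)$. Shrinking block $j$ towards zero shows that $\norm{u_j'},\norm{u_j^*}\le M_j/\rho_j$.

Put $\delta^i_{j,I}=\hat g^i_{j,I}-g^i_{j,I}$, and
\[
\Xi=\frac1n\sum_{i,j,I}|I|\ip{\delta^i_{j,I}}{x^i_{j,I}},\qquad\Delta_j=\frac1n\sum_{i,I}|I|\,\delta^i_{j,I}.
\]
These are sums of martingale differences, and each answer has second moment at most $M_j^2+\sigma_j^2$. Thus $\E\Xi=0$ and $\E\Delta_j=0$. By \eqref{par}, $\E\sqn{\Delta_j}\le8\gamma_j^2$.

Replacing $\mD_i(\hat x,u)$ by $\mD_i(x_o^i,u)$ in $\Gamma$ costs at most $\sum_jM_j\norm{\mP\bar v_j}$. Lemma~\ref{lem:rule} and convexity of $h$ therefore give
\[
\Gamma(u)\le\sum_j\big[\Reg_j(u_j)+2M_j\norm{\mP\bar v_j}-\ip{\Delta_j}{u_j}\big]+\Xi.
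\]
By Lemma~\ref{lem:net} and \eqref{par}, there is a random variable $B$ with $\E B=\cO(\sum_j\omega_j(\gamma_j))$ such that
\[
\Gamma(u)+\sum_j\frac{\rho_j}2\sqn{u_j-c_j}\le B-\sum_j\ip{\Delta_j}{u_j}\qquad\text{for }u\in\{u',u^*\}.
\]
Add these two inequalities and use $\sqn{u_j'-c_j}+\sqn{u_j^*-c_j}\ge\frac12\sqn{u_j'-u_j^*}$. We obtain
\begin{align*}
\Gamma(u')&\le2B-2\sum_j\ip{\Delta_j}{u_j^*}+\sum_j\Big[\ip{\Delta_j}{u_j^*-u_j'}-\frac{\rho_j}4\sqn{u_j'-u_j^*}\Big]\\
&\le2B-2\sum_j\ip{\Delta_j}{u_j^*}+\sum_j\frac{\sqn{\Delta_j}}{\rho_j}.
\end{align*}
Since $u^*$ is not random, $\E\Gamma(u')=\cO(\sum_j\omega_j(\gamma_j))$.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

There are at most $P=n(1+\sum_jN_j)$ query and output points. Choose $\eta>0$ with $\sum_jM_j(N_j+2)\eta\le\cS/64$. Draw independent uniform unit vectors $e_{jt}\in\R^{d_j}$ for $1\le t\le N_j+1$, and put
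\[
\varphi_j(v)=M_j\max_t\big(\ip{e_{jt}}v-t\eta\big).
\]
Every node holds $\sum_j\varphi_j(x_j)$ in \eqref{cvx}, and $\varphi_1(\xi)-\varphi_2(\zeta)$ in \eqref{spp}. The map $\mT_{ij}$ returns the gradient of the first maximizing piece of $\varphi_j$. In both problems, $G$ is the sum over $j$ of the suboptimalities of $\varphi_j+\frac{r_j}2\sqn\cdot$.

Consider a modified run, in which the $t$-th call of block $j$ returns the true values but takes its gradients from the first maximizer among pieces $1,\dots,t$. Call a point \emph{early} for $(j,t)$ if it is submitted no later than this call. If there is no such call, all points, including the outputs, are early.

Fix the random seed and all the vectors except $e_{jt}$. An early point depends on $e_{jt}$ only through inner products with previous points. Orthonormalize the $j$-th blocks of the early points in order. Given the inner products with the directions obtained so far, the remaining component of $e_{jt}$ is rotation invariant. So the next inner product has second moment at most $1/(d_j-P)$. The projection of $e_{jt}$ onto the span of these directions thus has expected squared norm at most $P/(d_j-P)$.

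The points are bounded. Hence, in large enough dimensions, the following hold together with probability at least $1/2$:
\[
|\ip{e_{jt}}{x_j}|<\frac\eta2\ \text{ for all $j,t$ and all $x$ early for $(j,t)$},\qquad|\ip{e_{jt}}{e_{jt'}}|\le\frac1{2N_j}\ \text{ for all $j$ and $t\ne t'$}.
\]
On this event, piece $t$ exceeds all later pieces in the $t$-th call of block $j$. The modified run then coincides with the true run. The last piece shows that $\varphi_j\ge-M_j(N_j+2)\eta$ at every output.

On the same event, $v=\sum_te_{jt}$ satisfies $\ip{e_{jt}}v\ge1/2$ and $\sqn v\le3N_j$. Let $\gamma=M_j/\sqrt{N_j}$ and $\beta=\frac14\min\{R_j,\gamma/r_j\}$. At the point $-\beta v/\norm v$, the function $\varphi_j+\frac{r_j}2\sqn\cdot$ is at most
\[
-\gamma\beta/4+r_j\beta^2/2\le-\omega_j(\gamma)/32.
\]
So the error is at least $\cS/64$ with probability at least $1/2$. Some realization of the vectors then gives expected error at least $\cS/128$.\qed

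\section{Proof of Theorem~\ref{th:detlower}}\label{app:detlower}

We use a resisting oracle in the sense of \cite{NY}. Put $\eta=\cD/(128(P+2))$ and $\delta_t=5^{-t}\eta$. List the query points, followed by the outputs, as $x^1,x^2,\dots$. There are at most $P$ of them, and we process them one at a time.

\paragraph{The answers.}
When $x^t$ arrives, choose in each block a unit vector $e_{jt}$ orthogonal to $x_j^1,\dots,x_j^t$ and to all $e_{js}$ with $s<t$. Put
\[
\phi_t(x)=\sum_j\frac{M_j}2\ip{e_{jt}}{x_j},\qquad\text{so that }\phi_t(x^s)=0\text{ for }s\le t.
\]
We maintain a list of \emph{pieces}. A piece is an affine function $\ell=\sum_s\pi_s\phi_s+c$, where $\pi$ is a \emph{unit} vector with \emph{non-negative} entries. Each point $x^s$ is assigned a piece $\ell_s$. After step $t$ we require that, for all $s\le t$,
\begin{equation}\label{margin}
\ell_s(x^s)\ge-s\eta,\qquad\ell_s(x^s)\ge\ell(x^s)+\delta_t\ \text{ for every other piece }\ell.
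\end{equation}

Step $t$ first adds the piece $\phi_t-t\eta$. At each earlier point it lies at least $\eta$ below the assigned piece, so the old margins $\delta_{t-1}$ remain valid. Let $\ell'$ be a largest piece at $x^t$. If it exceeds all the others there by at least $\delta_t$, set $\ell_t=\ell'$. Otherwise some $\ell''\ne\ell'$ has $\ell''(x^t)>\ell'(x^t)-\delta_t$, and we add the piece
\[
\ell_t=\tfrac12(\ell'+\ell'')+\beta\phi_t+\tfrac32\delta_t.
\]
Here $\beta\ge0$ is chosen to make the coefficient vector a unit vector. This is possible because an average of two unit vectors has norm at most one.

The new piece satisfies $\ell_t(x^t)\ge\ell'(x^t)+\delta_t$. For $s<t$, at least one of $\ell',\ell''$ differs from $\ell_s$, so
\[
\ell_t(x^s)\le\ell_s(x^s)-\tfrac12\delta_{t-1}+\tfrac32\delta_t=\ell_s(x^s)-\delta_t.
\]
This proves \eqref{margin}. Every constant term is at most $\frac32\sum_t\delta_t\le\eta$.

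If $x^t$ belongs to a call of block $j$, we answer with $\ell_t(x^t)$ and $\nabla_j\ell_t$, and we call the piece $\ell_t$ \emph{$j$-marked}. At most $nN_j$ pieces become $j$-marked.

\paragraph{The function.}
After the run, choose unit vectors $u_j$ orthogonal to all $x_j^t$ and $e_{jt}$. The dimension $2P+1$ allows all these choices. Define
\[
\ell^+(x)=\ell(x)+\sum_{j:\ \ell\text{ is not }j\text{-marked}}\frac{M_j}2\ip{u_j}{x_j},\qquad F=\max_\ell\ell^+.
\]
The added terms vanish at every $x^t$, and they change no partial gradient that was returned. Also $\norm{\nabla_j\ell^+}\le M_j$.

Let $\bar M^2=\sum_jM_j^2$ and $\varrho=\delta_P/(2\bar M)$. By \eqref{margin}, $F=\ell_t^+$ on the ball of radius $\varrho$ around $x^t$. Let $f(x)$ be the average of $F$ over the ball of radius $\varrho$ around $x$, and give $f$ to every node. This function is convex and differentiable, satisfies Assumption~\ref{as:lip}, and reproduces all the answers. Moreover $f\le F+\eta$, and $p\ge-P\eta$ at every output.

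In dimension $d=m(2P+1)$, two balls of radius $\varrho$ with centers at distance $h$ have a symmetric difference of relative volume at most $dh/\varrho$. So $\nabla f$ is Lipschitz with constant $d\bar M/\varrho=2^{\cO(P)}\bar M^2/\cD$.

\paragraph{A better point.}
Let $N$ attain the maximum in $\cD$. Write $U=U(N)$, $V=V(N)$ and $J=\{j:N_j\le N\}$. Put $R_j(\gamma)=\min\{R_j,\gamma/r_j\}$, so that $\gamma R_j(\gamma)=\omega_j(\gamma)\ge r_jR_j(\gamma)^2$. Define
\[
\alpha_j=\frac{\cD}{8U}R_j(M_j)\,\mathbf 1_{j\in J},\qquad\beta_j=\frac{\cD}{8V}R_j\Big(\frac{M_j}{\sqrt{nN}}\Big).
\]
Then $\alpha_j,\beta_j\le R_j/8$, and
\[
\sum_j\frac{M_j\alpha_j}2=\frac{\cD}{16},\qquad\sum_j\frac{M_j\beta_j}2=\frac{\cD\sqrt{nN}}{16},\qquad\sum_j\frac{r_j}2(\alpha_j^2+\beta_j^2)\le\frac{\cD}{64}.
\]

The \emph{weight} of a piece is the sum of $M_j\alpha_j/2$ over the blocks $j$ for which it is $j$-marked. A piece is \emph{heavy} if its weight exceeds $\cD/32$. The total weight is at most $nN\cD/16$, so there are at most $2nN$ heavy pieces.

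Their coefficient vectors are unit vectors with non-negative inner products. Every point of their convex hull therefore has norm at least $(2nN)^{-1/2}$. Let $q$ be the shortest point of this hull, normalized to unit length, or $q=0$ if no piece is heavy. Then $\ip\pi q\ge(2nN)^{-1/2}$ for heavy pieces, and $\ip\pi q\ge0$ for all pieces. Define $x^\circ\in Q$ by
\[
x_j^\circ=-\alpha_ju_j-\beta_j\sum_tq_te_{jt}.
\]

At $x^\circ$, both the $\phi$-part and the $u$-part of every $\ell^+$ are non-positive. For a heavy piece the $\phi$-part is at most $-\cD/(16\sqrt2)$. For any other piece the $u$-part is at most $-\cD/32$. Hence $F(x^\circ)\le\eta-\cD/32$ and $p(x^\circ)\le2\eta-\cD/64$. Every output has gap at least $\cD/64-(P+2)\eta=\cD/128$.\qed

\section{Proof of Theorem~\ref{th:detupper}}\label{app:detupper}

Let $N^\circ$ be the smallest budget with $U(N^\circ)\ge V(N^\circ)$. It exists because the largest budget has this property. Then $V(N^\circ)\le\cD$. If there is a smaller budget, the largest such budget $N^-$ satisfies $U(N^-)<V(N^-)$, and so $U(N^-)\le\cD$.

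Fix every block with $N_j<N^\circ$ at zero. For each such block this raises the minimum by at most $\max_{0\le t\le R_j}(M_jt-r_jt^2/2)\le\omega_j(M_j)$, hence by at most $\cD$ in total. From now on we consider only the remaining blocks. Put
\[
\gamma_j=\frac{M_j}{\sqrt{\min\{N_j,nN^\circ\}}},\qquad\rho_j=\max\{r_j,\gamma_j/R_j\},\qquad l_j=\lfloor\log_2N_j\rfloor,
\]
and let $\underline l=\min_jl_j$ and $l_0=\max_jl_j$. Let $\psi_j=\frac{\rho_j}2\sqn\cdot$ on $Q_j$, and $+\infty$ elsewhere.

The algorithm thins the query points until all partial subgradients are known at the surviving ones. It combines Maurey's sampling argument \cite{Pisier} with merge-and-reduce \cite{CM}.

\paragraph{The algorithm.}
For $\underline l\le l\le l_0$, the intervals of \emph{level} $l$ are $[(k-1)^24^{-l},k^24^{-l})$ with $1\le k\le2^l$. An interval of level $l<l_0$ is the union of two children of level $l+1$. If $I$ has level $l$ and right endpoint $W$, then $|I|^2/W\le4^{1-l}$.

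All nodes follow one trajectory $x(s)$, whose block $j$ is constant on intervals of level $l_j$. When an interval $I$ ends, each node gets a \emph{representative} $x^{i,I}$. At level $l_0$ it is the value of the trajectory on $I$. We keep a list $\cC_j$ of intervals for each block and one more list $\cC_0$, all initially empty. Intervals that end together are processed from the highest level down. An interval $I$ of level $l$ is processed in two stages.
\begin{enumerate}
\item \emph{Merge.} If $l<l_0$, each node takes as $x^{i,I}$ its representative of one of the two children. In every list $\cC_j$ with $l_j>l$, the children are replaced by $I$.
\item \emph{Append.} For every $j$ with $l_j=l$, add $I$ to $\cC_j$. If $j\ne0$, call block $j$ at the points $x^{i,I}$.
\end{enumerate}
Block $j$ is called $2^{l_j}\le N_j$ times, and $\cC_j$ always partitions some interval $[0,W_j)$. Put
\[
\bar g_j=\frac1{nW_j}\sum_{I\in\cC_j}\sum_i|I|\,\mT_{ij}(x^{i,I}),
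\]
with $\bar g_j=0$ at the start. On its next interval, block $j$ takes the value $\argmin_v\{\ip{\bar g_j}v+\psi_j(v)\}$. All nodes output $\int_0^1x(s)\,ds$.

It remains to specify the merges. With $f=\frac1n\sum_if_i$, define
\begin{align*}
\Phi_0&=\int_0^{W_0}f(x(s))\,ds-\sum_{I\in\cC_0}\frac{|I|}n\sum_if_i(x^{i,I}),\\
\Phi_j&=\int_0^{W_j}\psi_j(x_j(s))\,ds+\sum_{I\in\cC_j}\frac{|I|}n\sum_i\ip{\mT_{ij}(x^{i,I})}{x_j^{i,I}}+W_j\psi_j^*(-\bar g_j).
\end{align*}
In each merge the nodes jointly make the choices that minimize $\Phi=\Phi_0+\sum_j\Phi_j$. For every possible choice, $\Phi$ can be computed from answers already received.

\paragraph{The analysis.}
Initially $\Phi=0$. An append does not change $\Phi_0$. By Lemma~\ref{lem:da}(a), an append to $\cC_j$ increases $\Phi_j$ by at most $8M_j^24^{-l_j}/\rho_j$. These increases total at most $16M_j^2/(\rho_jN_j)$.

Consider a merge at level $l$. Suppose that the nodes choose independently, with probabilities proportional to the lengths of the children. Then every sum over a list keeps its expectation. For an affected block, $W_j$ is the right endpoint of $I$, and $W_j\bar g_j$ has variance at most $|I|^2M_j^2/n$. Since $\psi_j^*$ is $1/\rho_j$-smooth, the expected increase of $\Phi$ is at most
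\[
\sum_{j:\,l_j>l}\frac{|I|^2M_j^2}{2\rho_jnW_j}\le\sum_j\frac{2M_j^2}{\rho_jn4^l}.
\]
The minimizing choice does at least as well. Summing over the $2^l$ intervals of each level $l\ge\underline l$ gives at most $\sum_j8M_j^2/(\rho_jnN^\circ)$. So at the end $\Phi\le24\sum_j\omega_j(\gamma_j)$.

At that moment every list consists of the intervals of level $\underline l$. For any feasible $u$ we have
\[
\psi_j^*(-\bar g_j)\ge-\ip{\bar g_j}{u_j}-\psi_j(u_j),\qquad\ip{\mT_i(x^{i,I})}{x^{i,I}-u}\ge f_i(x^{i,I})-f_i(u).
\]
The values at the representatives cancel against $\Phi_0$, and we get
\[
\Phi\ge\int_0^1\Big[f(x(s))+\sum_j\psi_j(x_j(s))\Big]ds-f(u)-\sum_j\psi_j(u_j).
\]
By Jensen's inequality, $\Phi$ bounds the gap of the output in the problem with parameters $\rho_j$. Returning to $r_j$ costs at most $\frac12\sum_j\omega_j(\gamma_j)$. Finally, $\sum_j\omega_j(\gamma_j)\le\cS+V(N^\circ)\le\cS+\cD$.\qed

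\section{Proof of Theorem~\ref{th:rounds}}\label{app:rounds}

Rescale so that $R_1=R_2=1$, $M_1=a$ and $M_2=b$, and write $x=(\xi,\zeta)$.

\subsection*{Lower bound}

The first three terms of $\mathcal R$ are lower bounds, up to constants, by Proposition~\ref{prop:lower} and Theorem~\ref{th:detlower}. It remains to prove the bound $\theta/2$, where $\theta=\min\{a/\sqrt{K+1},\,b/\sqrt{N_1}\}$.

Put $P=N_1+N_2$ and $\eta=\theta/(2P+2)$. The rounds split the run into $K+1$ phases, some possibly empty. Let $k(t)$ be the phase of the $t$-th call. Write $\zeta[c]$ for coordinate $c$ of $\zeta$. Node $i$ will hold the maximum of the pieces
\[
\ell_{it}=b\,\zeta[\pi_i(t)]+\epsilon_{it}\,a\ip{u_{k(t)}}\xi-t\eta,\quad\text{one for each call }t,\qquad\ell_\infty=a\ip{u_{K+1}}\xi-(P+1)\eta.
\]
Here $\pi_i(t)$ is a coordinate, $\epsilon_{it}\in\{0,1\}$, and the vectors $u_k$ are orthonormal. The oracle uses the first maximizing piece.

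Call coordinate $c$ \emph{large} at a point if $b|\zeta[c]|\ge\eta/2$. A point has at most $\kappa_0=4b^2/\eta^2$ large coordinates. We will ensure two properties:
\begin{enumerate}
\item[(i)] For $t'\ge t$, the coordinate $\pi_i(t')$ is not large at the $t$-th point of node $i$.
\item[(ii)] The vector $u_k$ is orthogonal to the $\xi$-parts of all points of phases $1,\dots,k$. The outputs count as points of phase $K+1$.
\end{enumerate}
These imply that, at the $t$-th point of node $i$, the piece $\ell_{it}$ exceeds $\ell_\infty$ and all later pieces. So the answer is determined by the first $t$ pieces.

\paragraph{One phase.}
Suppose that the phases before $k$ have been constructed. Let phase $k$ contain $T$ calls, of which $n_k$ are calls of block 1. Discard the at most $nP\kappa_0$ coordinates that are large at an earlier point.

For each increasing $T$-tuple $\pi$ of remaining coordinates, simulate each node through the phase, using $\pi$ for its new pieces. Answer its $h$-th call of the phase from the old pieces and the first $h$ new pieces, omitting the terms with $u_k$. The $h$-th point then depends only on $\pi_1,\dots,\pi_{h-1}$. Call a position \emph{marked} if its piece answers a call of block 1 during this phase. A node has at most $n_k$ marked positions.

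Color $\pi$ by recording two things for every node: its set of marked positions, and the set of pairs $h\le h'$ such that $\pi_{h'}$ is large at its $h$-th point. The number of colors is bounded in terms of $n$ and $P$. By Ramsey's theorem, if $d_2$ is large enough, there is a set $\mathcal B$ of more than $\kappa_0+(P+1)^2$ coordinates all of whose increasing $T$-tuples have the same color.

This color contains no pair $(h,h')$. Otherwise, fix $\pi_1,\dots,\pi_{h'-1}$ to be the first elements of $\mathcal B$. This fixes the $h$-th point of the node in question. But $\pi_{h'}$ can still take $|\mathcal B|-T+1>\kappa_0$ values, and all of them would be large at that point.

Now choose a tuple from $\mathcal B$ for each node separately. Give its $\nu$-th marked position the element of $\mathcal B$ of rank $\nu(T+1)$, and fill the unmarked positions from the gaps. The marked positions do not depend on the tuple, so this is consistent. The nodes do not communicate within the phase, so their separate simulations form a valid run. The marked pieces of \emph{all} nodes together use at most $n_k$ coordinates.

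Choose $u_k$ to satisfy (ii) and to be orthogonal to the earlier vectors; this is possible if $d_1>n(P+1)+K$. Set $\epsilon_{it}=0$ for marked pieces and $\epsilon_{it}=1$ for the others. No answer given so far changes, and (i) holds.

\paragraph{The gap.}
Let $\mathcal A$ be the set of coordinates used by marked pieces. Then $|\mathcal A|\le\sum_kn_k\le N_1$. At the feasible point
\[
\xi=-\frac{\sum_ku_k}{\sqrt{K+1}},\qquad\zeta=-\frac{\mathbf 1_{\mathcal A}}{\sqrt{N_1}},
\]
every piece of every node is at most $-\theta$. At every output, $\ell_\infty=-\theta/2$. So the error is at least $\theta/2$.

\subsection*{Upper bound}

We may assume $K\ge2$, since the output zero has error at most $2b$. One round implements a gossip step with $\chi=1$. Put $\gamma=b/\sqrt{N_2}+b/K$. We use the best of three methods.

The first runs Algorithm~\ref{alg} with budgets $\min\{N_1,N_2\}$ and $K$ for both blocks, which share the rounds. The two partitions coincide, so rule \eqref{sample} involves no randomness. The error is $\cO(\gamma+b/\sqrt{N_1})$.

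The second fixes $\xi=0$ and runs Algorithm~\ref{alg} on $\zeta$. The error is $\cO(\gamma+a)$.

The third, described below, has error $\cO(\gamma+a/\sqrt{N_1}+a/\sqrt K+b/\sqrt{nN_1})$. The smallest of the three bounds is $\cO(\mathcal R+b/K)$.

\paragraph{The third method.}
Run Algorithm~\ref{alg} on $\zeta$ with budgets $N_2$ and $\lfloor K/2\rfloor$. Put $K'=\min\{\lfloor K/2\rfloor,N_1,N_2\}$ and $B=\lfloor N_1/K'\rfloor$. Split $[0,1)$ into $K'$ equal cells, and group the intervals of $\zeta$ by the cell that contains their left endpoint. By \eqref{par}, each group $J$ has length at most $9/K'$. On $J$, all nodes hold the same value $\xi_J$, starting from zero.

For an interval $I\subseteq J$, the call of block 2 gives node $i$ the affine function
\[
\lambda_{iI}(v)=f_i(\xi_J,\zeta^i_I)+\ip{\mT_{i2}(\xi_J,\zeta^i_I)}{v-\zeta^i_I}.
\]
In the Euclidean norm $\sqn\lambda=\lambda(0)^2+\sqn{\nabla\lambda}$, it lies within $\sqrt5\,b$ of the constant $f_i(\xi_J,0)$.

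At the end of $J$, the nodes share these functions in one round. They select intervals $I_{ih}\subseteq J$ for $h=1,\dots,B$, with discrepancy
\[
\Delta_J=\frac{|J|}{nB}\sum_{i,h}\lambda_{iI_{ih}}-\frac1n\sum_i\sum_{I\subseteq J}|I|\lambda_{iI}.
\]
Independent selections with probabilities $|I|/|J|$ would give $\E\Delta_J=0$ and $\E\sqn{\Delta_J}\le5b^2|J|^2/(nB)$. The nodes choose the selection that minimizes the norm of the accumulated discrepancy. At the end, therefore, $\norm{\sum_J\Delta_J}=\cO(b/\sqrt{nN_1})$.

After each selection, the nodes make $B$ calls of block 1 at the selected points and average the answers to obtain $g_J$. The averaging takes a second round. To stay within $K$ rounds, we run the whole method with $\lfloor K/2\rfloor$ in place of $K$. This changes only constants, and for $K<4$ the output zero suffices.

The next value of $\xi$ is the projection of $\xi_J-\sqrt{K'}\,|J|g_J/a$ onto $Q_1$. Expanding squared distances gives, for all $u_1\in Q_1$,
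\[
\sum_J|J|\ip{g_J}{\xi_J-u_1}\le\frac a{2\sqrt{K'}}+\frac{a\sqrt{K'}}2\sum_J|J|^2\le\frac{5a}{\sqrt{K'}}.
\]
At a selected point both partial subgradients are known, and
\[
f_i(u)\ge\lambda_{iI}(u_2)+\ip{\mT_{i1}(\xi_J,\zeta_I^i)}{u_1-\xi_J}.
\]
Averaging over the selected points, we obtain for all $u\in Q$
\[
p(u)\ge\frac1n\sum_{i,I}|I|\lambda_{iI}(u_2)-\cO\Big(\frac b{\sqrt{nN_1}}+\frac a{\sqrt{K'}}\Big).
\]

Let each node output its time average $x_o^i$. By Jensen's inequality and Lemma~\ref{lem:net}, in which $\rho=\Theta(\gamma)$, the sum on the right is at least
\[
\frac1n\sum_if_i(x_o^i)+2b\norm{\mP\bar v}-\cO(\gamma)\ge\frac1n\sum_ip(x_o^i)-\cO(\gamma).
\]
The last step uses Lipschitz continuity. Since $a/\sqrt{K'}=\cO(a/\sqrt K+a/\sqrt{N_1}+\gamma)$, the claimed bound follows.\qed

\section{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}

Rescale as in Appendix~\ref{app:rounds}. The smoothness constant becomes $L'=LR_2^2$. Put $N=\lceil4a^2/\varepsilon^2\rceil$ and $\lambda=a\sqrt N$. Let $S\ge0$ be the least integer with $2^S\lambda\ge L'$.

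\paragraph{Inner step.}
Given $\xi$ and a center $c$, let $\varphi=f_1(\xi,\cdot)$. We find a point $\zeta\in Q_2$ and a vector $\nu$ in the normal cone of $Q_2$ at $\zeta$ such that
\begin{equation}\label{resid}
\norm{\nabla\varphi(\zeta)+\nu+\lambda(\zeta-c)}\le a.
\end{equation}

Put $\eta=a/(3S+2)$, $T=\lceil16b^2/\eta^2\rceil$, $\mu_s=2^s\lambda$ and $q_0=\frac\lambda2\sqn{\cdot-c}$. For $s=0,\dots,S$, let $\zeta_s^*$ minimize $\varphi+q_s$ on $Q_2$. Run the iteration of Lemma~\ref{lem:da}(b) with $\psi=q_s$ on $Q_2$ and $g^t=\nabla\varphi(v^t)$. Set $\zeta_s=v^{T+1}$ and $q_{s+1}=q_s+\frac{\mu_s}2\sqn{\cdot-\zeta_s}$. The function $q_s$ is $\mu_s$-strongly convex, so the lemma with $u=\zeta_s^*$ gives $\norm{\zeta_s-\zeta_s^*}\le\eta/\mu_s$.

On $Q_2$, the $2\mu_s$-strongly convex function $\varphi+q_{s+1}$ has a subgradient of norm at most $\eta$ at $\zeta_s^*$. Hence $\norm{\zeta_{s+1}^*-\zeta_s^*}\le\eta/(2\mu_s)$, and summing gives $\norm{\zeta_S^*-\zeta_s^*}\le\eta/\mu_s$.

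Let $\zeta$ minimize $\ip{\nabla\varphi(\zeta_S)}\cdot+q_S$ on $Q_2$, and put $\nu=-\nabla\varphi(\zeta_S)-\nabla q_S(\zeta)$. The point $\zeta_S^*$ solves the same problem with $\nabla\varphi(\zeta_S^*)$ in place of $\nabla\varphi(\zeta_S)$. Since $L'\le\mu_S$, this gives $\norm{\zeta-\zeta_S^*}\le\eta/\mu_S$. Thus $\norm{\zeta-\zeta_S}\le2\eta/\mu_S$, and $\norm{\zeta-\zeta_s}\le3\eta/\mu_s$ for $s<S$. The vector in \eqref{resid} equals
\[
\nabla\varphi(\zeta)-\nabla\varphi(\zeta_S)-\sum_{s<S}\m u_s(\zeta-\zeta_s),
\]
and its norm is at most $(2+3S)\eta=a$. Including the evaluation of $\nabla\varphi(\zeta)$, this takes $(S+1)T+2$ calls of block 2.

\paragraph{Outer loop.}
Start from $\xi^1=0$ and $c^1=0$. For $k=1,\dots,N$, obtain $\zeta^k$ and $\nu^k$ from the inner step with data $\xi^k,c^k$. Call block 1 once to complete $g^k=\mT_1(\xi^k,\zeta^k)$. Set
\[
\xi^{k+1}=\operatorname{proj}_{Q_1}(\xi^k-g_1^k/\lambda),\qquad c^{k+1}=c^k-(g_2^k+\nu^k)/\lambda.
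\]
By \eqref{resid}, $\norm{c^{k+1}-\zeta^k}\le a/\lambda$. For $u\in Q$ we have $\ip{\nu^k}{\zeta^k-u_2}\ge0$, and therefore
\begin{align*}
\ip{g_2^k}{\zeta^k-u_2}&\le\lambda\ip{c^k-c^{k+1}}{\zeta^k-u_2}\le\frac\lambda2\big(\sqn{c^k-u_2}-\sqn{c^{k+1}-u_2}\big)+\frac{a^2}{2\lambda},\\
\ip{g_1^k}{\xi^k-u_1}&\le\frac\lambda2\big(\sqn{\xi^k-u_1}-\sqn{\xi^{k+1}-u_1}\big)+\frac{a^2}{2\lambda}.
\end{align*}
Sum over $k$ and use convexity. The mean of the points $(\xi^k,\zeta^k)$ has gap at most $\lambda/N+a^2/\lambda=2a/\sqrt N\le\varepsilon$.

Block 1 is called $N$ times, and block 2 is called $\cO\big(N(S+1)^3b^2/a^2\big)$ times. Since $\lambda\ge\varepsilon$, we have $S+1=\cO(\log(2+L'/\varepsilon))$, which gives the stated counts.\qed

\end{document}
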